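\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}{\sffamily\Large\bfseries}{\thesection.}{1em}{}
\titleformat{\subsection}{\sffamily\large\bfseries}{\thesubsection.}{1em}{}
\newtheoremstyle{sfstyle}{\topsep}{\topsep}{\itshape}{}{\sffamily\bfseries}{.}{1em}{}
\theoremstyle{sfstyle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\ba{{\mathbf a}}\def\be{{\mathbf e}}\def\bo{{\mathbf o}}
\def\bv{{\mathbf v}}\def\bw{{\mathbf w}}\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}\def\bz{{\mathbf z}}\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}\def\bzero{{\mathbf 0}}
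\def\cA{{\mathcal A}}\def\cC{{\mathcal C}}\def\cF{{\mathcal F}}
\def\cI{{\mathcal I}}\def\cK{{\mathcal K}}\def\cN{{\mathcal N}}
\def\cO{{\mathcal O}}\def\cS{{\mathcal S}}\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}\def\cZ{{\mathcal Z}}\def\set{{\mathcal E}}
\def\sE{{\sf E}}\def\sP{{\sf P}}\def\sQ{{\sf Q}}
\def\Var{{\sf Var}}\def\RE{{\sf RE}}
\def\bbR{\mathbb{R}}\def\sone{\mathds{1}}\def\rd{{\rm d}}
\def\dl{\underline{d}}\def\du{\bar{d}}

\title{\sf\textbf{Optimal Rates for Wasserstein Distributionally Robust\\ Rare-Event Simulation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Monte Carlo estimation of the largest probability that a distribution in a $q$-Wasserstein ball assigns to a set in $\bbR^n$ at a large distance $r$ from the origin. For convex sets, a standard normal nominal distribution, and $q=2$, Ahn, Chen, and Zheng obtained a relative error of order $r^{-1}(\log r)^{-1/2}N^{-1/2}$ in the limit of a large sample size $N$. We propose Bracketed Importance Sampling (BIS), which samples only between an inner and an outer approximation of the set. In the same setting, and for every $q\geq1$ and $N\geq1$, it attains relative root mean squared error $O(r^{-2}N^{-1/2-2/(n-1)})$ from $N$ projections onto the set. No algorithm can improve this rate in either $r$ or $N$. We also find the optimal rate for non-convex sets over a wide range of $N$. Finally, we show that for $q\leq2$, vanishing relative error is attainable, uniformly in $N$, for every closed set and every nominal distribution with a finite $q$th moment. This fails for every $q>2$.
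\end{abstract}

\section{Introduction}
Capital requirements, reliability standards, and service guarantees are often stated as bounds on very small probabilities. Importance sampling and related techniques compute such probabilities accurately once a stochastic model has been fixed \citep{AG07}. The answer, however, depends on the tail of the model, about which data say the least. A common safeguard is to report the largest probability of the event over a Wasserstein ball around the model. This worst-case probability is itself small and has to be simulated.

\citet{ACZ26} designed an estimator for this task, called Distributionally Robust Importance Sampling (DRIS). They consider a convex target set at distance $r$ from the origin and a 2-Wasserstein ball around the standard normal distribution. They prove a central limit theorem, and their main result (Theorem~3 there) shows that the asymptotic standard deviation, divided by the worst-case probability, vanishes as $r\to\infty$. Their bound is of order $1/(r\sqrt{\log r})$, and we are not aware of a later improvement. It does not address finite sample sizes or the best possible rate. They also leave open the cases of non-convex sets, non-Gaussian nominal distributions, and other Wasserstein orders.

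On the robustness side, we share with that paper the use of the duality theorem of \citet{BM19}. We keep the dual in the form of a one-dimensional minimization. This form also describes buffered probabilities \citep{MU18}, whose sample average approximation is studied by \citet{MSU18}. The polynomial decay of Wasserstein worst-case tails is known; see \citet{BAE21} for univariate regularly varying models.

On the simulation side, we combine a control variate with importance sampling, as in \citet{OZ00} and \citet{HP26}. Certified approximations of a rare-event set are used by \citet{Arief21}. Approximating a convex body by projecting a net onto it goes back to \citet{Dudley74} and \citet{BI75}. \citet{CAG25} estimate the volume of a convex body by sampling between inner and outer approximations, and the exponent $1/2+2/(n-1)$ already arises in that problem. Lower bounds by independent local perturbations originate with \citet{Bakhvalov59}. The additional difficulty here is that the relevant event is an unknown neighborhood of the target set, and the error must be measured against its vanishing probability.

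This paper introduces \emph{Bracketed Importance Sampling (BIS)}, which comes with a finite-sample confidence bound (Theorem~\ref{thm:finite}). Let $N$ be the number of projections onto the target set, and let $q$ be the Wasserstein order. For the standard normal distribution and every $q\geq1$, we show that the smallest relative error that can be guaranteed is of exact order
\[
\frac{1}{r^{2}}\,N^{-\frac12-\frac2{n-1}}\quad\text{for convex sets},
\qquad
\frac{\sqrt{\log r}}{r}\,N^{-\frac12-\frac2{n-1}}\quad\text{for closed sets},
\]
and that BIS attains it (Theorems~\ref{thm:rate} and~\ref{thm:lower}). The first statement holds for all $N\geq1$, and the second for $(\log r)^{(n-1)/2}\leq N\leq e^{cr^2}$. Up to powers of $\log r$, the upper bounds extend to a class of light-tailed distributions that need not be elliptical. For $q\leq2$, we further show that vanishing relative error requires only a closed set and a finite $q$th moment, and that the range $q\leq 2$ cannot be enlarged (Theorem~\ref{thm:universal}).

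Section~\ref{sec:problem} sets up the problem and the efficiency criterion, and Section~\ref{sec:prelim} collects facts about the dual. Section~\ref{sec:main} contains the algorithm and the main theorems. Section~\ref{sec:compare} compares BIS with DRIS, and Section~\ref{sec:conclude} discusses what remains open. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}
Fix a dimension $n\geq2$, an order $q\geq1$, a radius $\delta>0$, and a nominal distribution $\sP_0$ on $\bbR^n$ with $\sE_0\|\bX\|^q<\infty$, where $\|\cdot\|$ is the Euclidean norm. We write $k=n-1$ and $\bx=(x_1,\bx_\perp)\in\bbR\times\bbR^k$. The distance $\cW_q(\sP_0,\sP)$ is the minimum of $(\sE\|\bX-\bY\|^q)^{1/q}$ over all couplings with $\bX\sim\sP_0$ and $\bY\sim\sP$. The quantity to be estimated is
\begin{equation}\label{eq:p}
p(\set)=\sup\{\sP(\set):\cW_q(\sP_0,\sP)\leq\delta\}.
\end{equation}
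Following \citet{ACZ26}, we suppose that a point of $\set$ nearest to the origin is known and has been rotated onto the first axis. The target therefore belongs to one of the classes
\[
\cA_r=\big\{\set\text{ closed}:r\be_1\in\set\subseteq\{\by:\|\by\|\geq r\}\big\},
\qquad
\cC_r=\{\set\in\cA_r:\set\text{ convex}\}.
\]
Every member of $\cC_r$ lies in the half-space $\{y_1\geq r\}$. The rescaled sets studied by \citet{ACZ26} belong to $\cC_r$. The larger class is needed in applications such as the following.

\begin{example}
Under a quadratic approximation, a large portfolio loss is an event of the form $\{\sum_i(b_iX_i+c_iX_i^2)\geq t\}$. Short option positions can make some $c_i$ positive, and the set is then generally not convex. The risk factors are also often given a multivariate $t$ distribution \citep{GHS02}.
\end{example}

An algorithm knows $\sP_0$, $q$, $\delta$, $r$, and the class. It learns about $\set$ through \emph{evaluations}: an evaluation at $\bx$ returns a nearest point $\pi(\bx)$ of $\set$, and hence the distance $d(\bx)=d(\bx,\set)$. Ties are resolved by taking the lexicographically largest point, so $\pi(\bzero)=r\be_1$ is known in advance. An \emph{estimator with budget $N$} is the output $\widehat p_N$ of a randomized, possibly adaptive, algorithm that makes at most $N$ evaluations. Computations that do not involve $\set$ are not charged. For comparison, DRIS recomputes the distances of its $N$ samples in each iteration of a root search.

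\begin{definition}\label{def:uvre}
The relative error of $\widehat p_N$ is $\RE(\widehat p_N,\set)=(\sE[(\widehat p_N/p(\set)-1)^2])^{1/2}$. A family of estimators has \emph{uniformly vanishing relative error} over classes $\cF_r$ if
\[
\lim_{r\to\infty}\ \sup_{N\geq1}\ \sup_{\set\in\cF_r}\sqrt N\,\RE(\widehat p_N,\set)=0.
\]
\end{definition}

This criterion accounts for bias and covers all budgets. If $\sqrt N(\widehat p_N-p(\set))\Rightarrow\cN(0,\xi^2)$, then $\xi/p(\set)\leq\sup_N\sqrt N\,\RE(\widehat p_N,\set)$ by Fatou's lemma. Definition~\ref{def:uvre} thus strengthens the criterion $\xi/p(\set)\to0$ of \citet{ACZ26}.

Our explicit rates use the following condition, which is imposed only where stated.

\begin{assumption}\label{as:light}
$\sP_0$ has a density $e^{-V}$, and there are $\alpha>0$ and $a\geq1$ such that, for all $\bx\in\bbR^n$ and $\epsilon\in[0,1]$,
\[
a^{-1}\|\bx\|^\alpha-a\leq V(\bx)\leq a(1+\|\bx\|^\alpha),
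\qquad
V((1+\epsilon)\bx)-V(\bx)\leq a\epsilon(1+\|\bx\|^\alpha).
\]
\end{assumption}

Nondegenerate normal distributions and their finite mixtures satisfy it with $\alpha=2$. Vectors of independent Laplace or logistic variables satisfy it with $\alpha=1$. Under Assumption~\ref{as:light}, we set
\[
L=(\log r)^{1/\alpha},\qquad
\ell=\begin{cases}1&\text{if $\sP_0$ is standard normal},\\ L&\text{otherwise.}\end{cases}
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. These constants, the threshold implicit in ``for large $r$,'' and all $o(1)$ terms may depend on $(n,q,\delta,\sP_0)$. They never depend on the target set or the budget.

\section{Preliminaries}\label{sec:prelim}
This section reduces \eqref{eq:p} to a problem in one variable and describes its solution. For a nonempty closed set $\set$ and $u>0$, let
\[
G_\set(u)=\sE_0\big[(u^q-d(\bX,\set)^q)_+\big],
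\qquad
F_\set(u)=\frac{\delta^q+G_\set(u)}{u^q}.
\]
We write $F$, $G$, and $p$ when the set is the target, and $\sE[Y;B]$ for $\sE[Y\sone\{B\}]$.

{\sf\textbf{The dual problem.}} We use the following case of Wasserstein strong duality.

\begin{lemma}[Theorem 1 of \citet{BM19}, for an indicator function]\label{lem:dual}
For every nonempty closed set $\set$,
\[
p(\set)=\inf_{\lambda\geq0}\big\{\lambda\delta^q+\sE_0[(1-\lambda d(\bX,\set)^q)_+]\big\}=\inf_{u>0}F_\set(u).
\]
\end{lemma}

The second equality is the substitution $\lambda=u^{-q}$, with $\lambda=0$ recovered as $u\to\infty$. Since $G\geq0$, a uniform additive error of $\epsilon\delta^q$ in $G$ causes a relative error of at most $\epsilon$ in $F$, and hence in its infimum. It is therefore unnecessary to estimate the minimizer accurately.

{\sf\textbf{The minimizer and the optimal value.}} The next lemma identifies the minimizer as a quantile of the distance. We use it to restrict the range of $u$ before sampling.

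\begin{lemma}[Location of the Minimizer]\label{lem:quantile}
If $p<1$, then $F$ attains its infimum, and every minimizer $u_*$ satisfies
\[
\sP_0(d(\bX)<u_*)\leq p\leq\sP_0(d(\bX)\leq u_*).
\]
The minimizer is unique if $\sP_0$ has full support.
\end{lemma}

\begin{lemma}[Size of the Worst-Case Probability]\label{lem:size}
As $r\to\infty$, $\sup_{\set\in\cA_r}|r^qp(\set)/\delta^q-1|\to0$. Under Assumption~\ref{as:light}, this supremum is at most $CL/r$ for large $r$.
\end{lemma}

Lemma~\ref{lem:size} is a two-sided, uniform version of Theorem~1 of \citet{ACZ26}, and a multivariate analogue of Proposition~3.1 of \citet{BAE21}. It shows that the constant $\delta^q/r^q$ is already accurate for large $r$. That constant does not improve with $N$, however, so it does not meet Definition~\ref{def:uvre}.

\section{Main Algorithm and Results}\label{sec:main}
Near the bulk of $\sP_0$, the distance to a remote set is almost determined by a few of its values. Our algorithm integrates the determined part exactly and simulates the rest.

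\subsection{BIS Algorithm}\label{subsec:alg}
We split the budget into $m$ pilot evaluations and $S=N-m\geq1$ samples. Let $\cZ$ consist of the origin and at most $m$ other points. In the \emph{general version}, for $\set\in\cA_r$, define
\begin{equation}\label{eq:gen}
\cI=\pi(\cZ),\qquad \cO=\{\by:\|\by-\bz\|\geq d(\bz)\text{ for all }\bz\in\cZ\}.
\end{equation}
In the \emph{convex version}, for $\set\in\cC_r$, define
\begin{equation}\label{eq:cvx}
\cI=\operatorname{conv}\pi(\cZ),\qquad \cO=\{\by:\langle\by-\pi(\bz),\bz-\pi(\bz)\rangle\leq0\text{ for all }\bz\in\cZ\}.
\end{equation}
In both versions $\cI\subseteq\set\subseteq\cO$, and $\cI,\cO\in\cA_r$ because $\bzero\in\cZ$. The known functions $\dl=d(\cdot,\cO)$ and $\du=d(\cdot,\cI)$ thus satisfy $\dl\leq d\leq\du$.

Let $\bar p=p(\cO)$. We assume that $\bar p<1$, which holds for large $r$ by Lemma~\ref{lem:size}, and define the finite cutoff
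\begin{equation}\label{eq:ubar}
\bar u=\sup\{u:\sP_0(\du(\bX)<u)\leq\bar p\}.
\end{equation}
Lemma~\ref{lem:quantile} gives $\sP_0(\du(\bX)<u_*)\leq p\leq\bar p$. Together with left continuity, this shows that
\begin{equation}\label{eq:cutoff}
u_*\leq\bar u\qquad\text{and}\qquad\sP_0(\du(\bX)<\bar u)\leq\bar p.
\end{equation}
The part of $G$ that remains unknown below the cutoff is measured by
\begin{equation}\label{eq:kappa}
\kappa=\delta^{-q}\,\sE_0\big[(\du(\bX)\wedge\bar u)^q-(\dl(\bX)\wedge\bar u)^q\big].
\end{equation}
We sample a point and a level, $(\bX,T)$, from the probability distribution
\begin{equation}\label{eq:Q}
\sQ(\rd\bx,\rd t)=\frac{1}{\kappa\delta^q}\,\sone\{\dl(\bx)\leq t<\du(\bx)\wedge\bar u\}\,qt^{q-1}\,\rd t\,\sP_0(\rd\bx).
\end{equation}
Integrating over $t$ shows that, for all $u\leq\bar u$,
\begin{equation}\label{eq:identity}
G(u)-G_\cI(u)=\sE_0\big[(\du(\bX)\wedge u)^q-(d(\bX)\wedge u)^q\big]=\kappa\delta^q\,\sQ(d(\bX)\leq T\leq u).
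\end{equation}
One sample therefore serves all values of $u$. Algorithm~\ref{alg:bis} replaces the last probability by a sample frequency. If $\kappa=0$, the sampling step is omitted and the output is exact.

\begin{algorithm}[t]
\caption{Bracketed Importance Sampling (BIS)}\label{alg:bis}
\begin{algorithmic}[1]
\State \textbf{Input:} a pilot set $\cZ$ and a sample size $S$
\State Evaluate $\pi$ on $\cZ\setminus\{\bzero\}$, and form $\cI$ and $\cO$ by \eqref{eq:gen} or \eqref{eq:cvx}
\State Compute $\bar u$ and $\kappa$ by \eqref{eq:ubar} and \eqref{eq:kappa}
\State Draw $(\bX_i,T_i)$, $i=1,\ldots,S$, independently from \eqref{eq:Q}, and evaluate $d(\bX_i)$
\State Let $\widehat F(u)=F_\cI(u)+\kappa\delta^qu^{-q}S^{-1}\sum_{i=1}^S\sone\{d(\bX_i)\leq T_i\leq u\}$
\State \textbf{Return:} $\widehat p_N=\inf_{0<u\leq\bar u}\widehat F(u)$
\end{algorithmic}
\end{algorithm}

It remains to choose the pilot set. Consider the sphere $\{\|\bz\|=R\}$ or the disk $\{z_1=0,\|\bz\|\leq R\}$. Both are $k$-dimensional. Hence, for every integer $M\geq0$, each contains a set of at most $M$ points that, together with the origin, comes within $CR(M+1)^{-1/k}$ of all its points. We call such a set an \emph{$M$-net}. Under Assumption~\ref{as:light}, let $m_j=\lfloor2^{-j-1}m\rfloor$. The \emph{standard pilot} consists of the origin and, for every $j\geq1$,
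\begin{itemize}
\item in the general version, an $m_j$-net of the sphere of radius $2^jL$;
\item in the convex version, an $m_j$-net of the disk of radius $2^j\ell$ and an $m_j$-net of the sphere of radius $2^jr$.
\end{itemize}
It uses at most $2\sum_jm_j\leq m$ evaluations.

\subsection{Efficiency of BIS}\label{subsec:eff}
The error of BIS is controlled by $\kappa$, which is known before any sample is drawn.

\begin{theorem}[Finite-Sample Bound and Central Limit Theorem]\label{thm:finite}
For either version of BIS and any pilot set with $\bar p<1$,
\[
\sP\left(\left|\frac{\widehat p_N}{p}-1\right|>\frac{\kappa t}{\sqrt S}\right)\leq2e^{-2t^2}\quad\text{for all }t>0,
\qquad\text{and}\qquad
\RE(\widehat p_N,\set)\leq\frac{\kappa}{\sqrt S}.
\]
If $\sP_0$ has full support and the pilot set is fixed, then $\sqrt N(\widehat p_N-p)\Rightarrow\cN(0,\xi^2)$ as $N\to\infty$, where $0\leq\xi\leq\kappa p/2$.
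\end{theorem}

Our main upper bound follows by estimating $\kappa$.

\begin{theorem}[Rates of Convergence]\label{thm:rate}
Suppose that Assumption~\ref{as:light} holds and that $r$ is large. Run BIS with the standard pilot and $m=\lfloor N/2\rfloor$.
\begin{enumerate}[label=(\alph*)]
\item For all $\set\in\cC_r$ and $N\geq1$, the convex version satisfies
\[
\RE(\widehat p_N,\set)\leq C\,\frac{\ell^2}{r^2}\,N^{-1/2-2/k}.
\]
\item For all $\set\in\cA_r$ and $N\geq(\log r)^{k/2}$, the general version satisfies
\[
\RE(\widehat p_N,\set)\leq C\,\frac{L}{r}\,N^{-1/2-2/k}+Ce^{-cr^\alpha}N^{-1/2}.
\]
\end{enumerate}
\end{theorem}

For the budgets excluded in (b), one can return $\delta^q/r^q$, for which $\sqrt N\,\RE\leq C(\log r)^{k/4}L/r$ by Lemma~\ref{lem:size}. Under Assumption~\ref{as:light}, we thus obtain uniformly vanishing relative error over $\cA_r$ for every $q\geq1$. In the standard normal case, the bound in (b) is at most $C/(r\sqrt{N\log r})$. So the rate of DRIS is reached without convexity.

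The next theorem applies to all algorithms, whether or not they use importance sampling.

\begin{theorem}[Minimax Lower Bounds]\label{thm:lower}
Let $\sP_0$ be standard normal, and let $r$ be large. Every estimator with budget $N$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle\sup_{\set\in\cC_r}\RE(\widehat p_N,\set)\geq\frac{c}{r^2}\,N^{-1/2-2/k}$ for all $N\geq1$;
\item $\displaystyle\sup_{\set\in\cA_r}\RE(\widehat p_N,\set)\geq\frac{c\sqrt{\log r}}{r}\,N^{-1/2-2/k}$ for all $N\geq(\log r)^{k/2}$.
\end{enumerate}
\end{theorem}

Here $\ell=1$ and $L=\sqrt{\log r}$. Hence BIS is optimal up to a constant over $\cC_r$ at every budget, and over $\cA_r$ for $(\log r)^{k/2}\leq N\leq e^{cr^2}$. In that range, convexity reduces the optimal error by a factor of exact order $r\sqrt{\log r}$.

\subsection{Arbitrary Nominal Distributions}\label{subsec:universal}
We now drop Assumption~\ref{as:light}, so $\sP_0$ may be heavy-tailed, discrete, or singular. Choose a measurable function $\psi$ with
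\[
\sE_0[\psi(\bX)]=1,\qquad\inf\psi>0,\qquad\psi(\bx)/\|\bx\|^q\to\infty\ \text{ as }\|\bx\|\to\infty.
\]
For instance, take $t_j\uparrow\infty$ with $\sE_0[1+\|\bX\|^q;\|\bX\|>t_j]\leq2^{-j}$, and normalize the function $(1+\|\bx\|^q)(1+\sum_j\sone\{\|\bx\|>t_j\})$. We modify BIS as follows.
\begin{enumerate}[label=(\roman*)]
\item Let $\cZ$ consist of the origin and the first $m=\lfloor N/2\rfloor$ terms of a fixed dense sequence in $\bbR^n$. Define $\cI$, $\cO$, and $\bar u$ by \eqref{eq:gen} and \eqref{eq:ubar}.
\item Draw $\bX_1,\ldots,\bX_S$ independently from $\psi\,\rd\sP_0$, and let $\widetilde G(u)=S^{-1}\sum_{i}(u^q-d(\bX_i)^q)_+/\psi(\bX_i)$.
\item Return the point $\widetilde p_N$ of $[p(\cI),p(\cO)]$ that is closest to $\inf_{0<u\leq\bar u}(\delta^q+\widetilde G(u))/u^q$.
\end{enumerate}
The sampling distribution in (ii) depends on neither $r$ nor $\set$.

\begin{theorem}[Universal Vanishing Relative Error]\label{thm:universal}
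\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $1\leq q\leq2$. For every $\sP_0$ with a finite $q$th moment, $\widetilde p_N$ has uniformly vanishing relative error over $\cA_r$.
\item Let $q>2$ and $n>2+4q/(q-2)$. There is a compactly supported $\sP_0$ such that, for every family of estimators, $\sup_N\sup_{\set\in\cA_r}\sqrt N\,\RE(\widehat p_N,\set)\to\infty$ as $r\to\infty$.
\end{enumerate}
\end{theorem}

In particular, for the 2-Wasserstein balls of \citet{ACZ26}, neither convexity nor normality is needed for vanishing relative error.

\section{Comparison with DRIS}\label{sec:compare}
\citet{ACZ26} give only an upper bound on the variance of DRIS. To compare the two methods, we determine that variance to first order. Let $\sP_0$ be standard normal, $q=2$, $\set_r\in\cC_r$, and $p_r=p(\set_r)$. Let $\phi$ be the univariate standard normal density, and put $b=r-u_*$. DRIS samples $\bX=(b+Y/b,\bX_\perp)$, where $Y$ is standard exponential and $\bX_\perp$ is an independent standard normal vector. By Theorem~2 of that paper, its asymptotic variance is
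\begin{equation}\label{eq:dris}
\sigma_r^2=\Var\left(\frac{\phi(b)}{b}\,e^{-Y^2/(2b^2)}\left(1-\frac{d(\bX)^2}{u_*^2}\right)_+\right).
\end{equation}

We compare it with the simplest form of BIS, the convex version with $m=0$. There $\dl(\bx)=(r-x_1)_+$ and $\du(\bx)=\|\bx-r\be_1\|$. All auxiliary integrals involve only the two variables $(x_1,\|\bx_\perp\|)$ and do not depend on the target set. The method needs one distance per sample and no nearest points.

\begin{proposition}[Variance Ratio]\label{prop:dris}
For any sets $\set_r\in\cC_r$, as $r\to\infty$, DRIS and BIS with $m=0$ satisfy, respectively,
\[
\frac{\sigma_r}{p_r}=\frac{1+o(1)}{r\sqrt{\log r}}
\qquad\text{and}\qquad
\kappa\leq\frac{n-1+o(1)}{r^2}.
\]
Consequently, $\xi^2/\sigma_r^2\leq(1+o(1))(n-1)^2(\log r)/(4r^2)$.
\end{proposition}

The rate proved for DRIS is therefore sharp for every convex target. Even without a pilot, BIS reduces the variance by a factor of order at least $r^2/\log r$ on each such target.

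\section{Concluding Remarks}\label{sec:conclude}
We have determined the optimal relative error for Wasserstein worst-case probabilities under a standard normal model, jointly in the rarity of the event and the number of evaluations. We have also identified the Wasserstein orders for which uniformly vanishing relative error is always attainable.

The results have three limitations. First, cost is measured in evaluations. With a large pilot, integrating and sampling against the brackets may take substantial computation, and we have not studied running times or carried out numerical experiments. Second, the dimension and the radius are fixed, and the lower bounds are worst-case statements whose hard instances depend on $r$ and $N$. Third, for non-convex sets and $N<(\log r)^{k/2}$, our bounds determine the optimal error only up to powers of $\log r$. Sharp rates in that range, and under heavy tails, remain open.

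\appendix
\section{Proofs of the Theoretical Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
The function $F$ is continuous, tends to $\infty$ as $u\downarrow0$, and tends to $1$ as $u\to\infty$. It therefore attains its infimum $p<1$. The convex function $s\mapsto\delta^q+\sE_0[(s-d(\bX)^q)_+]-ps$ is nonnegative on $(0,\infty)$ and vanishes at $u_*^q$. Its left and right derivatives there are $\sP_0(d(\bX)<u_*)-p$ and $\sP_0(d(\bX)\leq u_*)-p$. This gives the two inequalities.

If $u_1<u_2$ are both minimizers, then $\sP_0(u_1<d(\bX)<u_2)=0$ and $\sP_0(d(\bX)\geq u_2)\geq1-p>0$. Since $d$ is continuous and vanishes on $\set$, the open set $\{u_1<d<u_2\}$ is nonempty. This is impossible under full support.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\mu=(\sE_0\|\bX\|^q)^{1/q}$ and $r\geq\delta$. Moving $\bX$ to $r\be_1$ with probability $\delta^q/(r+\mu)^q$, independently of $\bX$, costs at most $\delta^q$. Hence $p(\set)\geq\delta^q/(r+\mu)^q$.

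Conversely, take a coupling with $\bX\sim\sP_0$ and $\sE\|\bX-\bY\|^q\leq\delta^q$, and let $B=\{\bY\in\set\}$. By Minkowski's inequality,
\[
r\,\sP(B)^{1/q}\leq\sE[\|\bY\|^q;B]^{1/q}\leq\delta+\sE[\|\bX\|^q;B]^{1/q}.
\]
In particular, $\sP(B)\leq(\delta+\mu)^qr^{-q}$. So $\sE[\|\bX\|^q;B]\leq Ct^qr^{-q}+\sE_0[\|\bX\|^q;\|\bX\|>t]$ for every $t>0$. The choice $t=\sqrt r$ proves the first claim. The choice $t=KL$, with $K$ as in Lemma~\ref{lem:tail}(i) in Appendix~\ref{app:lemma}, proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume that $\kappa>0$. Let $T_i'=T_i$ if $d(\bX_i)\leq T_i$, and $T_i'=\bar u+1$ otherwise. Let $J$ and $\widehat J$ be the true and empirical distribution functions of these iid variables. By \eqref{eq:identity},
\[
\widehat F(u)-F(u)=\kappa\delta^qu^{-q}(\widehat J-J)(u)\qquad\text{for }0<u\leq\bar u.
\]
We have $F(u)\geq\delta^qu^{-q}$, and $p=\inf_{0<u\leq\bar u}F(u)$ by \eqref{eq:cutoff}. Hence
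\begin{equation}\label{eq:ks}
\left|\frac{\widehat p_N}{p}-1\right|\leq\sup_{0<u\leq\bar u}\left|\frac{\widehat F(u)}{F(u)}-1\right|\leq\kappa\sup_u|\widehat J(u)-J(u)|.
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality with the constant of \citet{Massart90} states that $\sP(\sqrt S\sup|\widehat J-J|>t)\leq2e^{-2t^2}$. This proves the tail bound. Integrating it gives $\RE^2\leq\kappa^2S^{-1}\int_0^\infty2e^{-2s}\rd s=\kappa^2/S$.

For the limit theorem, we use the usual argument for optimal values \citep{Shapiro91}. Choose $\widehat u\in(0,\bar u]$ with $\widehat F(\widehat u)\leq\widehat p_N+1/S$. By \eqref{eq:ks}, $F(\widehat u)\to p$ in probability. Since $F$ is continuous, diverges at $0$, and has a unique minimizer, $\widehat u\to u_*$ in probability. Moreover,
\[
(\widehat F-F)(\widehat u)-1/S\leq\widehat p_N-p\leq(\widehat F-F)(u_*).
\]
The function $J$ is continuous on $(0,\bar u]$ because $T$ has a density. By Donsker's theorem, both sides are therefore $\kappa\delta^qu_*^{-q}(\widehat J-J)(u_*)+o_P(S^{-1/2})$. As $S/N\to1$, the limit holds with $\xi^2=(\kappa\delta^qu_*^{-q})^2J(u_*)(1-J(u_*))\leq\kappa^2p^2/4$.
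\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We bound $\kappa$ for a general pilot size $m$. Write $g=\du-\dl$ and $\varepsilon_m=(m+1)^{-1/k}$. By Lemma~\ref{lem:size}, $\bar p=(1+o(1))\delta^qr^{-q}$. By \eqref{eq:cutoff}, parts (ii) and (iii) of Lemma~\ref{lem:tail} apply to the pair $(\cI,\bar u)$. In particular, $\bar b\coloneqq r-\bar u\geq c_0L$, and the integrand in \eqref{eq:kappa} is at most
\begin{equation}\label{eq:integrand}
\min\{r^q,\,qr^{q-1}g(\bX)\}\,\sone\{\dl(\bX)<\bar u\}.
\end{equation}

\emph{Part (a).} Since $\dl(\bx)\geq r-x_1$, the indicator vanishes unless $X_1>\bar b$. If $x_1>\bar b$ and $\|\bx\|\leq KL$, then
\[
\du(\bx)\leq\|\bx-r\be_1\|\leq r-x_1+\frac{\|\bx_\perp\|^2}{2(r-x_1)}<\bar u+\frac{K^2L^2}{r}.
\]
Parts (i) and (iii) of Lemma~\ref{lem:tail}, with $\eta=K^2L^2/r$, now give
\begin{equation}\label{eq:halfspace}
\sP_0(X_1>\bar b)\leq e^{CL(\log r)/r}\,\bar p+Cr^{-q-1}=(1+o(1))\delta^qr^{-q}.
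\end{equation}
It follows that $\sE_0[(1+\|\bX_\perp\|/\ell)^4;X_1>\bar b]\leq Cr^{-q}$. In the standard normal case, this holds because $X_1$ and $\bX_\perp$ are independent. Otherwise $\ell=L$, and we split at $\|\bX\|=KL$ and use Lemma~\ref{lem:tail}(i).

We insert the two bounds of Lemma~\ref{lem:gap}(i) into \eqref{eq:integrand}, according to whether $\|\bX\|\leq r/4$. With Lemma~\ref{lem:tail}(i), this gives, for all $m\geq0$,
\[
\kappa\leq Cr^{q-1}\varepsilon_m^2\left(\frac{\ell^2}{r}\,r^{-q}+r\,\sE_0\big[(1+\|\bX\|)^3;\|\bX\|>r/4\big]\right)\leq C\,\frac{\ell^2}{r^2}\,\varepsilon_m^2.
\]

\emph{Part (b).} Suppose that $m+1\geq\frac12(\log r)^{k/2}$, so that $\varepsilon_m^2\leq4/\log r$. By Lemma~\ref{lem:gap}(ii), $g\leq\eta\coloneqq CL/\log r$ on $\{\|\bx\|\leq KL\}$. For large $r$, we have $\eta\leq c_0L/8$, and Lemma~\ref{lem:tail} yields
\[
\sP_0(\dl(\bX)<\bar u)\leq\sP_0(\du(\bX)<\bar u+\eta)+\sP_0(\|\bX\|>KL)\leq Cr^{-q}.
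\]
Splitting at $\|\bX\|=KL$ again, we get $\sE_0[(1+\|\bX\|/L)^3;\dl(\bX)<\bar u]\leq Cr^{-q}$. By \eqref{eq:integrand} and Lemma~\ref{lem:gap}(ii),
\[
\kappa\leq Cr^{q-1}L\varepsilon_m^2r^{-q}+Cr^q\,\sP_0(\|\bX\|>r/8)\leq C\,\frac Lr\,\varepsilon_m^2+Ce^{-cr^\alpha}.
\]

For $m=\lfloor N/2\rfloor$, both $m+1$ and $S$ are at least $N/2$. Both parts now follow from Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first bound from below the change in $p$ caused by enlarging a set. We then construct two families of sets to which Lemma~\ref{lem:bits} applies.

\emph{Step 1. Enlarging a set.} Let $\set\subseteq\set'$ be members of $\cA_r$, with distance functions $d\geq d'$. Let $u$ minimize $F_{\set'}$, and put $b=r-u$. Lemmas~\ref{lem:quantile}, \ref{lem:size}, and~\ref{lem:tail}(ii) give $b\geq c_0L$. Also, $p(\set')\leq\sP_0(d'(\bX)\leq u)\leq\sP_0(\|\bX\|\geq b)$, whereas $\sP_0(\|\bX\|>KL)\leq Cr^{-q-1}<p(\set')$. Hence
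\begin{equation}\label{eq:b}
c_0L\leq b\leq KL.
\end{equation}
Suppose that a set $B\subseteq\{\|\bx\|\leq r/2\}$ and a number $\Delta>0$ satisfy
\begin{equation}\label{eq:B}
d'+\Delta\leq d\wedge u\quad\text{on }B.
\end{equation}
Since $d'\geq r/2$ on $B$ and $u\leq r$,
\begin{equation}\label{eq:increment}
p(\set')-p(\set)\geq F_{\set'}(u)-F_\set(u)=u^{-q}\,\sE_0\big[(d(\bX)\wedge u)^q-(d'(\bX)\wedge u)^q\big]\geq\frac{c\Delta}{r}\,\sP_0(B).
\end{equation}
Let $I_b=[b+1/b,\,b+2/b]$. For $b\geq1$, the probabilities $\sP_0(X_1\in I_b)$ and $\sP_0(X_1\geq b)$ are both of order $b^{-1}e^{-b^2/2}$. Likewise, $\sP_0(\|\bX\|\in I_b)$ and $\sP_0(\|\bX\|\geq b)$ are both of order $b^{n-2}e^{-b^2/2}$. If $\set'$ is convex, then $p(\set')\leq\sP_0(d'(\bX)\leq u)\leq\sP_0(X_1\geq b)$. With Lemma~\ref{lem:size}, we conclude that
\begin{equation}\label{eq:shell}
\sP_0(\|\bX\|\in I_b)\geq cr^{-q},\qquad\text{and}\qquad\sP_0(X_1\in I_b)\geq cr^{-q}\ \text{ if $\set'$ is convex}.
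\end{equation}

\emph{Step 2. A convex family.} Choose $\ba_0=\bzero,\ba_1,\ldots,\ba_{4N}$ in the unit ball of $\bbR^k$, at mutual distances at least $h=cN^{-1/k}\leq1$. Let $\bv_j$ be the unit vector in the direction $(-r,\ba_j)$, and put $\theta=h/(5r)$. For $i\neq j$, the triangle with vertices $\bzero$, $(-r,\ba_i)$, and $(-r,\ba_j)$ has area at least $hr/2$. So the sine of the angle between $\bv_i$ and $\bv_j$ is at least $hr/(r^2+1)>2\theta$. With $\bo=2r\be_1$, the cones
\[
\cV_j=\{\bx:\langle\bx-\bo,\bv_j\rangle\geq\|\bx-\bo\|\cos\theta\},\qquad j=0,\ldots,4N,
\]
therefore meet only at $\bo$. Let $\cK$ be the closed ball with center $\bo$ and radius $r$. For $\omega\in\{0,1\}^{4N}$, define
\[
\set_\omega=\{\by\in\cK:\langle\by-\bo,\bv_j\rangle\leq r\cos\theta\text{ for all $j\geq1$ with }\omega_j=0\}.
\]
A point of $\cK$ that violates the $j$th constraint lies in $\cV_j\setminus\{\bo\}$. In particular, $r\be_1=\bo+r\bv_0\in\set_\omega$, so $\set_\omega\in\cC_r$.

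We claim that an evaluation reads at most one coordinate of $\omega$. The projection of $\bx$ onto $\cK$ lies on the segment $[\bo,\bx]$. It thus belongs to $\set_\omega$, and equals $\pi(\bx)$, unless $\bx\in\cV_j\setminus\{\bo\}$ for some $j\geq1$ with $\omega_j=0$. In that case, let $\by$ be the projection of $\bx$ onto the ball cut by the $j$th constraint alone. If the constraint is active at $\by$, then $\by\in\cV_j$. If it is not, then $\by$ is the projection onto $\cK$, and again $\by\in\cV_j$. So $\by$ satisfies all other constraints and equals $\pi(\bx)$. This proves the claim.

Now let $\set\subseteq\set'$ be two members of the family that differ only in coordinate $j$. With $u$ and $b$ as in Step~1, set
\[
B=\{\bx:x_1\in I_b,\ \|\bx_\perp-(2-x_1/r)\ba_j\|\leq r\theta/2\}.
\]
The point $(x_1,(2-x_1/r)\ba_j)$ lies on the axis of $\cV_j$. Each $\bx\in B$ is thus within $r\theta/2$ of this axis, and $s\coloneqq\langle\bx-\bo,\bv_j\rangle\geq2r-x_1-1\geq r$. It follows that $\bx\in\cV_j$ and
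\[
d'(\bx)=\|\bx-\bo\|-r\leq s-r+\frac{r\theta^2}{8},
\qquad
d(\bx)\geq s-r\cos\theta\geq s-r+\frac{r\theta^2}{3}.
\]
Since $\|\bx_\perp\|\leq3$, we also have $d'(\bx)\leq\|\bx-r\be_1\|\leq u-1/b+9/r$. By \eqref{eq:b}, condition \eqref{eq:B} holds for large $r$ with $\Delta=r\theta^2/5\leq1/r$.

Each cross-section of $B$ is a ball of radius $h/10$ inside $\{\|\bx_\perp\|\leq3\}$. So $\sP_0(B)\geq ch^kr^{-q}$ by \eqref{eq:shell}, and \eqref{eq:increment} gives $p(\set')-p(\set)\geq\gamma\coloneqq ch^{k+2}r^{-q-2}$. By Lemmas~\ref{lem:bits} and~\ref{lem:size}, the relative error on some $\set_\omega$ is at least $cr^q\sqrt N\gamma\geq cr^{-2}N^{-1/2-2/k}$. This proves (a).

\emph{Step 3. A non-convex family.} Choose unit vectors $\bv_0=\be_1,\bv_1,\ldots,\bv_{4N}$ at mutual distances at least $h=cN^{-1/k}$, where $c\leq1/K$. Since $N\geq L^k$, we have $h\leq1/(KL)$. Define
\[
\set_\omega=\{r\bv_0\}\cup\{r\bv_j:\omega_j=1\}\in\cA_r.
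\]
To answer an evaluation, inspect the points $r\bv_j$ in order of distance, resolving ties by the stated rule, and stop at the first one that is present. At most one of the inspected coordinates equals $1$.

Let $\set\subseteq\set'$ differ only in coordinate $j$, and set
\[
B=\{\rho\bv:\rho\in I_b,\ \|\bv\|=1,\ \|\bv-\bv_j\|\leq h/4\}.
\]
For $\rho\bv\in B$, we have $\|\rho\bv-r\bv_i\|^2=(r-\rho)^2+r\rho\|\bv-\bv_i\|^2$, and $\|\bv-\bv_i\|\geq3h/4$ for $i\neq j$. So $d^2-d'^2\geq r\rho h^2/2$ on $B$. As $d+d'\leq4r$ there, we get $d-d'\geq\Delta\coloneqq bh^2/8$. By \eqref{eq:b}, $h\leq1/b$ and $\rho\leq2b\leq r/2$. Hence $\Delta\leq1/(8b)$ and
\[
d'(\rho\bv)\leq r-\rho+\frac{\rho h^2}{16}\leq u-\frac1b+\frac1{8b}\leq u-\Delta,
\]
which verifies \eqref{eq:B}. By rotational invariance and \eqref{eq:shell}, $\sP_0(B)\geq ch^kr^{-q}$. Thus \eqref{eq:increment} gives $p(\set')-p(\set)\geq cLh^{k+2}r^{-q-1}$. Part (b) follows from Lemmas~\ref{lem:bits} and~\ref{lem:size} as in Step~2.
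\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Steps 1--3 prove (a), and Step 4 proves (b).

\emph{Step 1. Restriction to mass $p$.} By Lemma~\ref{lem:quantile}, there is $\vartheta\in[0,1]$ such that $\chi=\sone\{d<u_*\}+\vartheta\sone\{d=u_*\}$ satisfies $\sE_0[\chi(\bX)]=p$. Define $G_\chi$ and $\widetilde G_\chi$ like $G$ and $\widetilde G$, with $(u^q-d^q)_+\chi$ in place of $(u^q-d^q)_+$. Then $\widetilde G\geq\widetilde G_\chi$, with equality at $u_*$. Also, $G_\chi(u_*)=G(u_*)=pu_*^q-\delta^q$, and for every $u$,
\[
G_\chi(u)\geq\sE_0[(u^q-d(\bX)^q)\chi(\bX)]=G_\chi(u_*)+(u^q-u_*^q)p=pu^q-\delta^q.
\]
Put $\Xi=\delta^{-q}\sup_{0<u\leq\bar u}|\widetilde G_\chi(u)-G_\chi(u)|$. We obtain
\[
\delta^q+\widetilde G(u_*)\leq(1+\Xi)pu_*^q,
\qquad
\delta^q+\widetilde G(u)\geq(1-\Xi)_+\big(\delta^q+G_\chi(u)\big)\geq(1-\Xi)_+\,pu^q
\]
for all $u\leq\bar u$. Moving the infimum to an interval that contains $p$ cannot increase its error. Hence $|\widetilde p_N/p-1|\leq\Xi$.

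\emph{Step 2. A maximal inequality.} Let $D_i=d(\bX_i)$ and $Y_i=(\bar u^q-D_i^q)_+\chi(\bX_i)/\psi(\bX_i)$. The $i$th summand of $\widetilde G_\chi(u)$ is $\lambda_i(u)Y_i$, where $\lambda_i(u)=(u^q-D_i^q)_+/(\bar u^q-D_i^q)$ if $D_i<\bar u$, and $\lambda_i(u)=0$ otherwise. These weights lie in $[0,1]$ and are nonincreasing in $D_i$. With independent random signs $\epsilon_i$, symmetrization gives
\[
\delta^{2q}\,\sE[\Xi^2]\leq\frac4{S^2}\,\sE\Big[\sup_{0<u\leq\bar u}\Big|\sum_i\epsilon_i\lambda_i(u)Y_i\Big|^2\Big].
\]
Condition on the samples, and order them by increasing $D_i$. By summation by parts, the supremum is at most $\max_j|\sum_{i\leq j}\epsilon_iY_i|^2$. By Doob's inequality, its conditional expectation is at most $4\sum_iY_i^2$. Therefore
\[
\delta^{2q}\,\sE[\Xi^2]\leq\frac{16}{S}\,\sE_0\left[\frac{(\bar u^q-d(\bX)^q)_+^2\,\chi(\bX)}{\psi(\bX)}\right].
\]
Since $q\leq2$, we have $(\bar u^q-d^q)_+^2\leq q^2\bar u^{2q-2}(\bar u-d)_+^2\leq q^2\bar u^q(\bar u-d)_+^q$. It follows that
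\begin{equation}\label{eq:Gamma}
N\,\RE(\widetilde p_N,\set)^2\leq Cp\,\bar u^q\,\Gamma,
\qquad\text{where }\
\Gamma=\sup_{\bx\in\operatorname{supp}\sP_0}\frac{(\bar u-d(\bx))_+^q}{\psi(\bx)}.
\end{equation}

\emph{Step 3. The factor $\Gamma$ is small.} Because $\du$ is 1-Lipschitz, \eqref{eq:ubar} shows that
\begin{equation}\label{eq:ball}
\sP_0(\|\bX-\bx\|<t)>\bar p\quad\Longrightarrow\quad\bar u\leq\du(\bx)+t.
\end{equation}
Fix $t_0$ with $\sP_0(\|\bX\|<t_0)>1/2$. For large $r$, \eqref{eq:ball} with $\bx=\bzero$ gives $\bar u\leq r+t_0$. Hence $p\bar u^q\leq C$, and $\bar u-d(\bx)\leq t_0+\|\bx\|$ for all $\bx$.

Let $\epsilon\in(0,1)$. Choose $R$ such that $(t_0+\|\bx\|)^q\leq\epsilon\psi(\bx)$ whenever $\|\bx\|>R$. Choose $m_0$ such that the first $m_0$ terms of the dense sequence come within $\epsilon$ of every point of the ball $\{\|\bx\|\leq R\}$. Since $\du=d$ on $\cZ$, we have $\du\leq d+2\epsilon$ on this ball when $N\geq2m_0$.

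The function $\bx\mapsto\sP_0(\|\bX-\bx\|<\epsilon)$ is lower semicontinuous and positive on the compact set $\operatorname{supp}\sP_0\cap\{\|\bx\|\leq R\}$. It is therefore bounded away from zero there, and by Lemma~\ref{lem:size} it exceeds $\bar p$ once $r\geq r_0(\epsilon)$. Then \eqref{eq:ball} gives $\bar u-d\leq3\epsilon$ on this compact set. So, for $N\geq2m_0$ and $r\geq r_0(\epsilon)$,
\[
\Gamma\leq\max\{\epsilon,(3\epsilon)^q/\inf\psi\}.
\]
For $N<2m_0$, we have $N\,\RE^2\leq2m_0(p(\cO)/p(\cI)-1)^2$, which tends to zero uniformly by Lemma~\ref{lem:size}. Since $\epsilon$ is arbitrary, \eqref{eq:Gamma} proves (a).

\emph{Step 4. A counterexample for $q>2$.} Let $\sP_0$ be uniform on the $(n-2)$-dimensional sphere $\Sigma=\{\bx:x_1=0,\|\bx\|=1\}$. Put $\theta=Ar^{-q/(n-2)}$. We take the constant $A$ so large that, for large $r$, a cap of $\Sigma$ with angular radius $\theta/2$ has probability at least $2\delta^qr^{-q}$. For some $N\geq cr^q$, there are points $\bv_1,\ldots,\bv_{2N}\in\Sigma$ with mutual angles greater than $2\theta$. Define members of $\cA_r$ by
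\[
\set_0=\{\by:\|\by\|=r,\ |y_1|\geq r\sin\theta\},\qquad\set_j=\set_0\cup\{r\bv_j\}.
\]

On $\Sigma$, the distance to $\set_0$ is the constant $D_0=(r^2+1-2r\cos\theta)^{1/2}$. So $p(\set_0)\leq F_{\set_0}(D_0)=\delta^q/D_0^q$. The cap of angular radius $\theta/2$ around $\bv_j$ lies within $D_1=(r^2+1-2r\cos(\theta/2))^{1/2}$ of $r\bv_j$. Moving mass $\delta^q/D_1^q$ from this cap to $r\bv_j$ shows that $p(\set_j)\geq\delta^q/D_1^q$. Since $D_0-D_1\geq c\theta^2$, we get $p(\set_j)-p(\set_0)\geq\gamma\coloneqq c\theta^2r^{-q-1}$.

All points of these sets have norm $r$, and every $\bx\neq\bzero$ makes an angle of at most $\theta$ with some point of $\set_0$. So an evaluation at $\bx\neq\bzero$ distinguishes $\set_j$ from $\set_0$ only if the angle between $\bx$ and $\bv_j$ is at most $\theta$. This happens for at most one $j$. An evaluation at $\bzero$ always returns $r\be_1$.

Fix the random seed of an algorithm with budget $N$, and let $e_j$ be its absolute error on $\set_j$. At least $N$ of the sets $\set_1,\ldots,\set_{2N}$ produce the same output as $\set_0$, and $e_0^2+e_j^2\geq\gamma^2/2$ for each of them. Thus $e_0^2+N^{-1}\sum_{j\geq1}e_j^2\geq\gamma^2/2$. Averaging over the seed, we find a set on which the mean squared error is at least $\gamma^2/6$. On that set,
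\[
\sqrt N\,\RE\geq cr^{q/2}\theta^2/r\geq cr^{q/2-1-2q/(n-2)}.
\]
The exponent is positive when $n>2+4q/(q-2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dris}]
Write $u=u_*$. By \eqref{eq:b}, $b\to\infty$, $b/u\to0$, and $u/r\to1$. For the sample $\bX=(b+Y/b,\bX_\perp)$, the inclusions $\{r\be_1\}\subseteq\set_r\subseteq\{y_1\geq r\}$ give
\[
(u-Y/b)_+^2\leq d(\bX)^2\leq(u-Y/b)^2+\|\bX_\perp\|^2.
\]
Hence $W=\frac{ub}2(1-d(\bX)^2/u^2)_+$ satisfies
\[
Y-\frac{Y^2}{2ub}-\frac{b\|\bX_\perp\|^2}{2u}\leq W\leq Y.
\]
By dominated convergence, $e^{-Y^2/(2b^2)}W\to Y$ in $L^2$. Since $\Var(Y)=1$, \eqref{eq:dris} gives $\sigma_r\sim2\phi(b)/(ub^2)$.

The set $\{d\leq u\}$ lies in $\{x_1\geq b\}$, where the likelihood ratio is $b^{-1}\phi(b)e^{-Y^2/(2b^2)}$. Also, $W\to Y>0$ shows that almost surely $d(\bX)<u$ for large $r$. So both $\sP_0(d<u)$ and $\sP_0(d\leq u)$ are asymptotic to $\phi(b)/b$, and so is $p_r$ by Lemma~\ref{lem:quantile}. Comparing with Lemma~\ref{lem:size} gives $b\sim2\sqrt{\log r}$. Therefore $\sigma_r/p_r\sim2/(ub)\sim1/(r\sqrt{\log r})$.

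For BIS with $m=0$, we have $\du(\bx)^2-\dl(\bx)^2=\|\bx_\perp\|^2+(x_1-r)_+^2$. By independence and \eqref{eq:halfspace},
\[
\kappa\delta^2\leq(n-1)\,\sP_0(X_1>r-\bar u)+\sE_0[(X_1-r)_+^2]\leq(n-1+o(1))\,\delta^2r^{-2}.
\]
The last claim follows from the bound $\xi\leq\kappa p_r/2$ in Theorem~\ref{thm:finite}.
\end{proof}

\section{Technical Lemmas}\label{app:lemma}

\begin{lemma}\label{lem:tail}
Suppose that Assumption~\ref{as:light} holds. Let $K=(2a(q+1))^{1/\alpha}$ and $c_0=\frac12(2a)^{-1/\alpha}$, and let $r$ be large.
\begin{enumerate}[label=(\roman*)]
\item For each $j\geq0$, there is $C_j$ such that $\sE_0[(1+\|\bX\|)^j;\|\bX\|>t]\leq C_je^{-t^\alpha/(2a)}$ for all $t\geq0$. At $t=KL$, the right-hand side equals $C_jr^{-q-1}$.
\item If $\cS\in\cA_r$, $u>0$, and $\sP_0(d(\bX,\cS)<u)\leq2\delta^qr^{-q}$, then $u\leq r-c_0L$.
\item For such $\cS$ and $u$, and for $0<\eta\leq c_0L/8$,
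\[
\sP_0(d(\bX,\cS)<u+\eta)\leq e^{C\eta(\log r)/L}\,\sP_0(d(\bX,\cS)<u)+Cr^{-q-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\|\bx\|>t$, then $e^{-V(\bx)}\leq e^ae^{-t^\alpha/(2a)}e^{-\|\bx\|^\alpha/(2a)}$. Integrating gives the claim.

(ii) If $u>r-c_0L$, then $\{d(\cdot,\cS)<u\}$ contains the unit ball centered at $(c_0L+1)\be_1$. For large $r$, this ball has probability at least $c\exp(-a(2c_0L)^\alpha)=cr^{-1/2}$. This exceeds $2\delta^qr^{-q}$, a contradiction.

(iii) Let $B=\{\bx:d(\bx,\cS)<u+\eta,\ \|\bx\|\leq KL\}$ and $\epsilon=8\eta/(c_0L)\leq1$. We show that dilation by $1+\epsilon$ maps $B$ into $\{d(\cdot,\cS)<u\}$. Take $\bx\in B$, a nearest point $\by\in\cS$, and $t=\|\bx-\by\|$. By (ii), $t<u+\eta\leq r-c_0L/2$. So $r^2-t^2\geq c_0rL/2$ and $t^2<u^2+2r\eta$. For large $r$,
\begin{align*}
\|(1+\epsilon)\bx-\by\|^2&=(1+\epsilon)t^2-\epsilon\|\by\|^2+\epsilon(1+\epsilon)\|\bx\|^2\\
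&\leq t^2-\epsilon(r^2-t^2-2K^2L^2)\leq t^2-\epsilon c_0rL/4=t^2-2r\eta<u^2.
\end{align*}
By Assumption~\ref{as:light}, it follows that
\[
\sP_0(d(\bX,\cS)<u)\geq(1+\epsilon)^n\int_Be^{-V((1+\epsilon)\bx)}\rd\bx\geq e^{-a\epsilon(1+K^\alpha\log r)}\,\sP_0(B).
\]
Adding the bound on $\sP_0(\|\bX\|>KL)$ from (i) gives the claim.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $r$ be large. For the standard pilot with any $m\geq0$, put $g=\du-\dl$ and $\varepsilon_m=(m+1)^{-1/k}$.
\begin{enumerate}[label=(\roman*)]
\item In the convex version, $g(\bx)\leq Cr\varepsilon_m^2(1+\|\bx\|/r)^3$ for all $\bx$. If $x_1\geq0$ and $\|\bx\|\leq r/4$, then also $g(\bx)\leq Cr^{-1}\ell^2\varepsilon_m^2(1+\|\bx_\perp\|/\ell)^4$.
\item In the general version, $g(\bx)\leq CL\varepsilon_m^2(1+\|\bx\|/L)^3$ whenever $\|\bx\|\leq r/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $m_j+1\geq2^{-j-1}(m+1)$. So if $\bz$ lies on the $j$th sphere or disk of the pilot, and $R$ is its radius, then
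\begin{equation}\label{eq:mesh}
d(\bz,\cZ)\leq C2^jR\varepsilon_m.
\end{equation}

(i) We first show that
\begin{equation}\label{eq:squares}
\du(\bz)^2-\dl(\bz)^2\leq\|\bz-\bz'\|^2\qquad\text{for all }\bz\in\bbR^n\text{ and }\bz'\in\cZ.
\end{equation}
Let $\by=\pi(\bz')$, so that $\du(\bz)\leq\|\bz-\by\|$. This settles the case $\by=\bz'$. Otherwise, let $\bv=(\bz'-\by)/\|\bz'-\by\|$. Then $\dl(\bz)\geq\langle\bz-\by,\bv\rangle_+$ by \eqref{eq:cvx}. The difference $\|\bz-\by\|^2-\langle\bz-\by,\bv\rangle_+^2$ is the squared distance from $\bz$ to the ray $\{\by+t\bv:t\geq0\}$. This ray contains $\bz'$, which proves \eqref{eq:squares}.

If $\bx\in\cI$, then $g(\bx)=0$. Otherwise, let $\bw$ be the projection of $\bx$ onto the convex set $\cI$, and let $\bz=\bx+\tau(\bx-\bw)$ with $\tau\geq0$. Then $\du(\bz)=\du(\bx)+\|\bz-\bx\|$, while $\dl$ is 1-Lipschitz. With \eqref{eq:squares}, this gives
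\begin{equation}\label{eq:ray}
g(\bx)\leq g(\bz)\leq d(\bz,\cZ)^2/\du(\bz).
\end{equation}

For the first bound, take the least $j\geq1$ with $R\coloneqq2^jr\geq2\|\bx\|$, and choose $\tau$ such that $\|\bz\|=R$. Then $\du(\bz)\geq\|\bz-\bx\|\geq R/2$. By \eqref{eq:mesh} and \eqref{eq:ray}, $g(\bx)\leq C8^jr\varepsilon_m^2$. It remains to note that $2^j\leq4(1+\|\bx\|/r)$.

For the second bound, note that $w_1\geq r$, and take $\tau=x_1/(w_1-x_1)\in[0,1/3]$. Then $z_1=0$, so $\du(\bz)\geq r$. The inequalities $\|\bx-\bw\|\leq\|\bx-r\be_1\|$ and $w_1-x_1\geq r-x_1>0$ imply that $\|\bx_\perp-\bw_\perp\|\leq\|\bx_\perp\|$. Hence $\|\bz\|\leq\frac43\|\bx_\perp\|$. Take the least $j\geq1$ with $2^j\ell\geq\|\bz\|$, so that $\bz$ lies in the $j$th disk and $2^j\leq3(1+\|\bx_\perp\|/\ell)$. By \eqref{eq:mesh} and \eqref{eq:ray}, $g(\bx)\leq C16^j\ell^2\varepsilon_m^2/r$.

(ii) Take the least $j\geq1$ with $R\coloneqq2^jL\geq2\|\bx\|$. Then $R\leq\max\{2L,4\|\bx\|\}\leq r/2$. Let $\bw$ be a point of $\cO$ nearest to $\bx$. Since $\|\bw\|\geq r$, the segment $[\bx,\bw]$ meets the sphere of radius $R$ at a point $\bz$ with $\|\bz-\bx\|\geq R/2$ and $\|\bz-\bw\|\geq R$. Let $\bz'\in\cZ$ be nearest to $\bz$. By \eqref{eq:gen},
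\[
\du(\bx)\leq\|\bx-\bz'\|+d(\bz')\leq\|\bz'-\bx\|+\|\bz'-\bw\|.
\]
For all $\ba\neq\bzero$ and $\bv$, we have $\|\ba+\bv\|\leq\|\ba\|+\langle\ba,\bv\rangle/\|\ba\|+\|\bv\|^2/(2\|\ba\|)$. Apply this with $\bv=\bz'-\bz$, once for $\ba=\bz-\bx$ and once for $\ba=\bz-\bw$. These two vectors point in opposite directions, so the linear terms cancel. We obtain
\[
\du(\bx)\leq\|\bx-\bw\|+2\|\bz-\bz'\|^2/R.
\]
By \eqref{eq:mesh}, $g(\bx)\leq C8^jL\varepsilon_m^2$. Finally, $2^j\leq4(1+\|\bx\|/L)$.
\end{proof}

\begin{lemma}\label{lem:bits}
Let $\set_\omega$, $\omega\in\{0,1\}^{4N}$, be closed sets with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item Each evaluation can be answered by inspecting coordinates of $\omega$ one at a time, in such a way that at most one inspected coordinate equals $1$.
\item Changing any coordinate from $0$ to $1$ increases $p(\set_\omega)$ by at least $\gamma>0$.
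\end{enumerate}
Then every estimator with budget $N$ has mean squared error at least $N\gamma^2/2$ on some $\set_\omega$.
\end{lemma}
\begin{proof}
Let $\omega$ be uniformly distributed, and fix the random seed of the algorithm. Each newly inspected coordinate is a fair coin given the past. The expected number of distinct inspected coordinates is therefore twice the expected number of ones among them, and so is at most $2N$.

Condition on the record $\mathcal H$ of all inspections. The output is then fixed, and the coordinates in the set $U$ of uninspected indices are independent fair coins. The constant $1$ and the variables $2\omega_j-1$, $j\in U$, are conditionally orthonormal. By Bessel's inequality and (ii),
\[
\sE\big[(\widehat p_N-p(\set_\omega))^2\,\big|\,\mathcal H\big]\geq\sum_{j\in U}\Big(\sE\big[p(\set_\omega)(2\omega_j-1)\,\big|\,\mathcal H\big]\Big)^2\geq\frac{|U|\gamma^2}{4}.
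\]
Since $\sE|U|\geq2N$, averaging over $\mathcal H$ and the seed proves the claim.
\end{proof}

\end{document}
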